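\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title[Learning Unknown Constraints from Optimal Choices]
{Learning Unknown Constraints from Optimal Choices\\
The Complexity of Inverse Linear Programs and Inverse MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

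\begin{abstract}
We study the computational cost of inverse optimization when the objective is
visible and the constraints are hidden. The main example is a Markov decision
process with unknown dynamics. The learner sees rewards and their optimal
policies, but no transitions and no values. This problem is nonconvex, and the
existing methods for it have no polynomial-time guarantee.

We give a polynomial-time algorithm for random objectives. It applies to any
unknown nondegenerate linear program
\[
\max\{\ip rx : B^{\T}x=b,\ x\ge0\}
\]
over a polytope whose positive vertex coordinates are within a polynomial
factor of one another. From the supports of the optimal solutions for
well-conditioned Gaussian objectives, it learns to predict the optimal support
for a new objective. This covers every discounted Markov decision process with
polynomial effective horizon. With independent heavy-tailed rewards, or with
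standard Gaussian rewards and a fixed discount, it also returns a transition
kernel whose advantages are accurate for all rewards and all policies.

We then show that an assumption on the rewards is needed. Under standard
cryptographic assumptions, the running time must grow polynomially with the
condition number of the Gaussian, although the number of demonstrations need
not. For an arbitrary list of rewards and policies, deciding whether some
kernel explains the list is $\exists\R$-complete.
\end{abstract}

\maketitle

\section{Introduction}

An optimal decision reflects what the decision maker wants and what it is able
to do. Inverse reinforcement learning treats the second as known and infers the
first, which amounts to solving linear inequalities~\cite{ng2000}. Our subject
is the opposite inference. The objective is known, the constraints are not, and
the question is whether they can be learned in polynomial time.

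For Markov decision processes (MDPs), the constraints are the dynamics. Reddy et
al.~\cite{reddy2018} infer a demonstrator's beliefs about the dynamics from its
actions on known tasks, using gradient descent on a nonconvex objective.
Ghatrani and Ghate~\cite{ghatrani2023} seek transition probabilities that make a
given policy optimal, and apply heuristics to the resulting bilinear program.
Tan et al.~\cite{tan2020} fit the constraints of a general linear program by
gradient methods. To our knowledge, the complexity of learning unknown dynamics
from optimal policies has remained open.

We work with an unknown polytope $X=\{x\ge0:B^{\T}x=b\}$ in $\R^m$. A
\emph{demonstration} is a pair
\[
(r,\pi(r)),\qquad
\pi(r)=\text{the support of the maximizer of }\ip rx\text{ over }X.
\]
The numerical coordinates of the maximizer are not shown. In an MDP, $r$ is a
reward and $\pi(r)$ is its optimal policy. There may be exponentially many
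supports, and the learner may never see the same one twice.

Our main result is that $r\mapsto\pi(r)$ can be learned in polynomial time when
$r$ is Gaussian and both the Gaussian and the polytope are polynomially
conditioned (Theorem~\ref{thm:predict}). The same holds for other smooth
log-concave distributions. For an MDP, the condition on the polytope says only
that the effective horizon is polynomial. Nothing is assumed about the kernel.
If the rewards are spread widely enough, the algorithm also recovers a kernel
that can be used to plan for every reward (Theorem~\ref{thm:kernel}).

The algorithm looks for the null space of $B^{\T}$. Each demonstration tells us
which reduced costs are zero, and we guess the others by solving a convex
problem. Integration by parts turns these guesses into a matrix whose columns
lie exactly in the null space, however poor the guesses are. Complementary
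slackness makes the trace of this matrix an integral of positive terms, so the
signal cannot cancel. We use the matrix to improve the next guesses, and a
determinant bounds the number of rounds.

The picture changes for other rewards. Ill-conditioned Gaussians make
prediction as hard as breaking pseudorandom functions
(Theorem~\ref{thm:crypto}). For arbitrary rewards, fitting a kernel is complete
for the existential theory of the reals, and hence NP-hard
(Theorem~\ref{thm:etr}). Both obstacles are computational, since polynomially
many demonstrations suffice for prediction under every density
(Appendix~\ref{app:supp}).

Earlier guarantees use more informative data. Jabbari et al.~\cite{jabbari2016}
predict the solutions of unknown linear programs after seeing numerical
solutions. Letcher et al.~\cite{letcher2026} recover dynamics from numerical
$Q$-values. Richens et al.~\cite{richens2025} query an agent on specially
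designed temporal goals. Batra~\cite{batra2026} assumes the optimal actions for
every reward and determines the ambiguity that remains in the kernel; his
classification tells us what a recovery algorithm can aim for.

Several of our tools are borrowed. Finding a subspace from labelled moments is
sliced inverse regression~\cite{li1991}, and Stein's identity is used for this
purpose in \cite{blanchard2006,babichev2018}. Algorithms for multi-index models
enlarge a subspace in rounds~\cite{chen2021,diakonikolas2025}, but their general
guarantees are exponential in its dimension, which here can be linear in $m$.
The determinant argument is of the kind used for the rescaled
perceptron~\cite{dunagan2008}. Lemma~\ref{lem:size} is an isolation argument as
in \cite{beier2006}, and Lemma~\ref{lem:centre} is a standard type of estimate
for logarithmic barriers. The cryptographic reduction follows the approach of
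Kearns and Valiant~\cite{kearns1994}. Completeness for $\exists\R$ is known for
MDPs with shared symbolic parameters~\cite{junges2021}; our kernels have no
prescribed structure.

\section{Linear programs and decision processes}

\subsection{The model}

Let $B\in\R^{m\times n}$ have rank $n<m$, and suppose that
$X=\{x\ge0:B^{\T}x=b\}$ is nonempty and bounded. We write $\|\cdot\|$ for the
Euclidean and operator norms, and $\|v\|_A=(v^{\T}Av)^{1/2}$. We assume that,
for a known number $\chi\ge1$,
\begin{equation}\label{eq:chi}
\text{every vertex has exactly $n$ positive coordinates, each at least $1$,
and has norm at most $\chi$.}
\end{equation}
The lower bound $1$ is a normalization of $b$. Parameters of this kind also
appear in the analysis of the simplex method~\cite{ye2011}.

A \emph{basis} $\pi$ is the support of a vertex $x^\pi$. The rows of $B$ indexed
by $\pi$ form an invertible matrix $B_\pi$. Put
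\[
W=\{Bv:v\in\R^n\},\qquad U=W^\perp .
\]
For a reward $r\in\R^m$, define
\[
w^\pi(r)=BB_\pi^{-1}r_\pi,\qquad g^\pi(r)=w^\pi(r)-r .
\]
Thus $w^\pi(r)$ is the unique element of $W$ that agrees with $r$ on $\pi$. We
call the entries of $g^\pi(r)$ \emph{gaps}; they vanish on $\pi$. For
$j\notin\pi$, let $c^{\pi,j}$ be the unique vector in $U$ that is supported on
$\pi\cup\{j\}$ and has $j$th entry $1$.

\begin{lemma}\label{lem:lp}
Let $\pi$ be a basis and $j\notin\pi$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $g^\pi_j(r)=-\ip{c^{\pi,j}}r$, and $\ip r{x^\pi-x}=\ip{g^\pi(r)}x$ for all
$x\in X$.
\item The vertex $x^\pi$ has a neighbour $x^\pi+\theta c^{\pi,j}$ with
$1\le\theta\le\chi$.
\item $\|c^{\pi,j}\|\le2\chi$ and $\|w^\pi(r)\|\le3\chi\sqrt m\,\|r\|$.
\item The vertex $x^\pi$ is optimal exactly on the cone
$C_\pi=\{r:g^\pi(r)\ge0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $c^{\pi,j}$ and $x^\pi-x$ lie in $U$, so they are orthogonal to
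$g^\pi(r)+r$. This gives (i). Since $x^\pi$ is positive on $\pi$, an edge leaves
it in direction $c^{\pi,j}$. The other endpoint has $j$th coordinate $\theta$,
so \eqref{eq:chi} gives (ii) and $\|c^{\pi,j}\|\le2\chi$. By (i),
$\|g^\pi(r)\|\le2\chi\sqrt m\|r\|$, which completes (iii). Part (iv) follows
from (i) and (ii).
\end{proof}

The cones $C_\pi$ form the normal fan of $X$. Outside a null set, each $r$ lies
in exactly one of them, and this defines $\pi(r)$.

Consider now an MDP with $n$ states, $m$ state--action pairs, transition rows
$P_{s,a}$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and take
\begin{equation}\label{eq:mdp}
B_{(s,a),\cdot}=e_s^{\T}-\gamma P_{s,a},\qquad b=\one .
\end{equation}
Every feasible point has mass at least $1$ at each state and total mass $nH$.
Hence the bases are the deterministic policies, and \eqref{eq:chi} holds with
$\chi=nH$. The vector $B_\pi^{-1}r_\pi$ is the value of $\pi$, and $-g^\pi(r)$ is
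its advantage function. The space $W$ consists of the shaping
rewards~\cite{ng1999}, which are the rewards that make every action
optimal~\cite{batra2026}.

\subsection{Distributions of rewards}

\begin{definition}
Let $p$ be a positive $C^1$ density on $\R^m$, and write $\psi=-\nabla\log p$.
For $R\ge1$, we call $p$ \emph{$R$-regular} if
\[
\E\|r\|^4\le R^4,\qquad \E\|\psi(r)\|^4\le R^4,
\]
and the conditional density of any one or two coordinates, given the others, is
at most $1$.
\end{definition}

A Gaussian $N(\mu,\Sigma)$ with $\Sigma\succeq I$ is regular with
$R=2(\|\mu\|^2+\tr\Sigma)^{1/2}$. Rescaling $r$ does not change $\pi(r)$. For a
centred Gaussian we may therefore take $R^2$ to be $4m$ times the condition
number of $\Sigma$.

The learner receives independent demonstrations with $r\sim p$. It knows $\chi$
and $R$ and can evaluate $\psi$. Appendix~\ref{app:supp} treats numerical
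accuracy and Gaussians with unknown parameters.

\section{Random rewards}

Throughout this section $p$ is $R$-regular. We first construct a matrix $A$ that
is small on $W$ and large along the edges of $X$ that matter under $p$. We then
use it to predict optimal bases and to recover kernels.

\subsection{Integration by parts}

The facet $\{r\in C_\pi:g_j^\pi(r)=0\}$ is the graph of a linear function of the
coordinates $r_{-j}$ other than $r_j$. Define a measure $\nu$ on triples
$(r,\pi,j)$ by
\[
\int\Phi\,d\nu=\sum_\pi\sum_{j\notin\pi}
\int_{\{r\in C_\pi\,:\,g_j^\pi(r)=0\}}\Phi(r,\pi,j)\,p(r)\,dr_{-j}.
\]
Inside these integrals we abbreviate $c^{\pi,j}$ to $c$. On this facet the
outward unit normal is $c/\|c\|$, and surface measure is $\|c\|\,dr_{-j}$.

\begin{lemma}\label{lem:size}
We have $\int d\nu\le m$ and $\int\|r\|^2d\nu\le4\chi^2mR^2$. For every $t>0$,
\begin{align}
\nu\{g_i^\pi(r)<t\text{ for some }i\notin\pi\cup\{j\}\}&\le m^2t,
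\label{eq:ridge}\\
\Pr\{g_j^{\pi(r)}(r)<t\text{ for some }j\notin\pi(r)\}&\le mt.
\label{eq:margin}
\end{align}
\end{lemma}

\begin{proof}
Fix a set $I$ of one or two coordinates, and consider bases disjoint from $I$.
For such a basis, the gaps outside $I$ depend only on $r_{-I}$. For $i\in I$,
the gap $g_i^\pi(r)$ is a function of $r_{-I}$ minus $r_i$. If the gaps outside
$I$ are nonnegative, then $x^\pi$ is optimal on the face $\{x_I=0\}$, by
Lemma~\ref{lem:lp}(i). For almost every $r_{-I}$, at most one basis has this
property. Regularity also gives $p(r)\le p_{-I}(r_{-I})$, where $p_{-I}$ is the
marginal density.

With $I=\{j\}$, these facts show that the triples with last entry $j$ have
measure at most $1$. On their facets,
$\|r\|^2\le\|c\|^2\|r_{-j}\|^2\le4\chi^2\|r_{-j}\|^2$, which gives the second
moment. The condition $0\le g_j^\pi(r)<t$ confines $r_j$ to an interval of length
$t$, which gives \eqref{eq:margin}. With $I=\{i,j\}$, the same argument applied
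to $r_i$ gives \eqref{eq:ridge}.
\end{proof}

\begin{lemma}\label{lem:stein}
For each basis $\pi$, let $F(\cdot,\pi):\R^m\to\R^m$ be $C^1$ with bounded
Jacobian $J(\cdot,\pi)$. Then
\[
\E\bigl[J(r,\pi(r))^{\T}-\psi(r)F(r,\pi(r))^{\T}\bigr]
=\int c\,F^{\T}d\nu=\int c\,(F+r)^{\T}d\nu .
\]
\end{lemma}

\begin{proof}
The $(i,l)$ entry on the left is $\sum_\pi\int_{C_\pi}\partial_i(pF_l)\,dr$.
Multiply $F$ by a smooth cutoff at radius $L$, with gradient $O(1/L)$, and apply
the divergence theorem on each cone. The function $F$ grows at most linearly.
Regularity and Lemma~\ref{lem:size} therefore let us send $L$ to infinity by
dominated convergence. This proves the first equality. For $F(r,\pi)=r$, the
left side has entries $\int_{\R^m}\partial_i(pr_l)\,dr=0$. Hence
$\int c\,r^{\T}d\nu=0$, which proves the second.
\end{proof}

The left side can be estimated from demonstrations, and its columns lie in $U$
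for every choice of $F$. It remains to choose $F$ so that they are informative.

\subsection{Surrogate gaps}

Let $A\succeq I$ be symmetric. For a reward $r$ and a basis $\pi$, let
$f=f_A(r,\pi)$ minimize
\begin{equation}\label{eq:centre}
\tfrac12\|f+r\|_A^2-\sum_{j\notin\pi}\log f_j
\qquad\text{subject to}\qquad f_\pi=0,\quad f_j>0\ \ (j\notin\pi).
\end{equation}
The objective is strictly convex and diverges at the boundary and at infinity,
so the minimizer exists and is unique. Computing it requires no knowledge of $B$
or $b$.

\begin{lemma}\label{lem:centre}
The map $r\mapsto f_A(r,\pi)$ is smooth, and its Jacobian $J_A$ satisfies
$\|J_A\|\le\|A\|^{1/2}$. For every $g\ge0$ with $g_\pi=0$,
\begin{equation}\label{eq:barrier}
\sum_{j\notin\pi}\frac{g_j}{f_j}+\tfrac12\|f+r\|_A^2
\le m+\tfrac12\|g+r\|_A^2 .
\end{equation}
\end{lemma}

\begin{proof}
The minimizer satisfies
\begin{equation}\label{eq:foc}
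[A(f+r)]_j=1/f_j\qquad(j\notin\pi).
\end{equation}
The implicit function theorem gives smoothness. Differentiating in a direction
$\dot r$ gives $[A(\dot f+\dot r)]_j=-\dot f_j/f_j^2$ for $j\notin\pi$, and
$\dot f_\pi=0$. Thus $\dot f^{\T}A(\dot f+\dot r)\le0$, and so
$\|\dot f\|\le\|\dot f\|_A\le\|\dot r\|_A$. Next, multiply \eqref{eq:foc} by
$g_j-f_j$ and sum:
\[
\sum_{j\notin\pi}\frac{g_j}{f_j}-(m-n)
=(g+r)^{\T}A(f+r)-\|f+r\|_A^2
\le\tfrac12\|g+r\|_A^2-\tfrac12\|f+r\|_A^2 .\qedhere
\]
\end{proof}

Call $A\succeq I$ \emph{admissible} if $\|w\|_A^2\le2\|w\|^2$ for all $w\in W$.
Lemma~\ref{lem:lp}(iii) then gives
\begin{equation}\label{eq:wA}
\|w^\pi(r)\|_A\le\sqrt{18m}\,\chi\|r\| .
\end{equation}
Define
\[
S(A)=\E\bigl[J_A^{\T}-\psi f_A^{\T}\bigr],\qquad
D(A)=\int\|c\|_{A^{-1}}\,d\nu,\qquad K=150\chi^4m^2R^2 .
\]
Our aim is to make $D(A)$ small. The learner cannot compute $D(A)$, but the next
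lemma controls it by the trace of $S(A)$.

\begin{lemma}\label{lem:key}
Let $A$ be admissible and $S=S(A)$. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $S^{\T}w=0$ for every $w\in W$;
\item $\|SA^{1/2}\|\le K$;
\item $D(A)\le Kt+Kt^{-2}\tr S$ for every $t\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stein},
\begin{equation}\label{eq:S}
S=\int c\,f^{\T}d\nu=\int c\,(f+r)^{\T}d\nu .
\end{equation}
Each $c$ lies in $U$, which proves (i).

Put $Z(r)=30\chi^2m(1+\|r\|^2)$. Lemma~\ref{lem:size} gives $\int Z\,d\nu\le K$.
For $r\in C_\pi$, take $g=g^\pi(r)$ in \eqref{eq:barrier}. By \eqref{eq:wA},
\begin{equation}\label{eq:fZ}
\|f+r\|_A^2\le2m+18\chi^2m\|r\|^2\le Z(r).
\end{equation}
Also $\|c\|\le2\chi\le Z(r)^{1/2}$. The second form of \eqref{eq:S} now gives
$\|SA^{1/2}\|\le\int Z\,d\nu$, proving (ii).

For (iii), recall that $c$ is supported on $\pi\cup\{j\}$ with $c_j=1$, while
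$f$ vanishes on $\pi$. The first form of \eqref{eq:S} therefore gives
\begin{equation}\label{eq:trace}
\tr S=\int f_j\,d\nu ,
\end{equation}
and the integrand is positive.

Call a triple $(r,\pi,j)$ good if $Z(r)\le K/t$ and $g_i^\pi(r)\ge2\chi t$ for
all $i\notin\pi\cup\{j\}$. By Markov's inequality and \eqref{eq:ridge}, the other
triples have measure at most $t+2\chi m^2t$. Since $\|c\|_{A^{-1}}\le2\chi$,
they contribute at most $Kt$ to $D(A)$.

At a good triple, set
\[
u=-A^{-1}c/\|c\|_{A^{-1}},\qquad g=g^\pi(r+tu).
\]
Then $\|u\|\le\|u\|_A=1$. By Lemma~\ref{lem:lp}, $g_j=t\|c\|_{A^{-1}}$, and every
other gap has changed by at most $2\chi t$. Hence $g\ge0$. Moreover,
$g+r=w^\pi(r+tu)-tu$, so \eqref{eq:wA} gives
\[
\|g+r\|_A\le(\sqrt{18}+1)\chi\sqrt m\,(1+\|r\|).
\]
The right side of \eqref{eq:barrier} is thus at most $Z(r)$. Keeping only the
$j$th term on the left, we obtain
\[
\|c\|_{A^{-1}}\le Z(r)f_j/t\le Kf_j/t^2 .
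\]
Integrate over the good triples and use \eqref{eq:trace}.
\end{proof}

\subsection{Rescaling}

Given a target $\eta\in(0,1)$, put
\[
\tau=\Bigl(\frac{\eta}{2K}\Bigr)^3,\qquad \lambda=\frac{32m^2K}{\tau^2}.
\]
Let $T$ be the least positive integer with $2^T>(1+4T\lambda^2K^2)^m$, so that
$T=O(m\log(m\lambda K))$. Start from $A=I$ and repeat the following at most $T$
times.
\begin{enumerate}
\item Average $J_A^{\T}-\psi f_A^{\T}$ over a fresh batch of demonstrations, and
call the result $\widehat S$.
\item If $\tr\widehat S\le\tau/2$, return $A$.
\item Otherwise replace $A$ by $A+\lambda^2\widehat S\widehat S^{\T}$.
\end{enumerate}

\begin{proposition}\label{prop:rescale}
With batches of size $\poly(m,\chi,R,1/\eta,1/\delta)$, with probability at
least $1-\delta$ the procedure returns an admissible matrix $A$ with
$D(A)\le\eta$ and $\|A\|\le1+4T\lambda^2K^2$.
\end{proposition}

\begin{proof}
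Let $\zeta=1/(\lambda\sqrt T)$, and suppose first that
$\|\widehat S-S(A)\|_F\le\zeta$ in every round. While $A$ is admissible,
Lemma~\ref{lem:key} gives $\|\widehat S\|\le2K$, and
$\|\widehat S^{\T}w\|\le\zeta\|w\|$ for $w\in W$. Each update therefore adds at
most $\|w\|^2/T$ to $\|w\|_A^2$. By induction, $A$ remains admissible and obeys
the stated norm bound.

The error in the trace is at most $\sqrt m\,\zeta\le\tau/4$. If the procedure
stops, then $\tr S\le\tau$. Lemma~\ref{lem:key}(iii) with $t=\eta/(2K)$ gives
$D(A)\le\eta$.

If it does not stop, then $\tr S\ge\tau/4$. The matrix $S$ then has a complex
eigenvalue of modulus at least $\tau/(4m)$. By Lemma~\ref{lem:key}(ii),
\[
\frac{\tau^2}{16m^2}\le\|S^2\|
\le\|SA^{1/2}\|\,\|A^{-1/2}S\|\le K\|A^{-1/2}S\| .
\]
Hence $\|A^{-1/2}S\|\ge2/\lambda$ and $\lambda\|A^{-1/2}\widehat S\|\ge1$. The
update multiplies $\det A$ by
\[
\det\bigl(I+\lambda^2A^{-1/2}\widehat S\widehat S^{\T}A^{-1/2}\bigr)\ge2 .
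\]
After $T$ updates we would have $2^T\le\det A\le\|A\|^m$, contradicting the
choice of $T$. So the procedure stops.

It remains to control the sampling error. For admissible $A$, \eqref{eq:fZ} gives
$\|f\|^2\le4Z(r)$. Together with Lemma~\ref{lem:centre}, this yields
\[
\E\|J_A^{\T}-\psi f_A^{\T}\|_F^2
\le V:=2m(1+4T\lambda^2K^2)+480\chi^2mR^4 .
\]
Take batches of size at least $TV/(\delta\zeta^2)$. Given that all earlier
estimates were accurate, Chebyshev's inequality shows that the next one fails
with probability at most $\delta/T$.
\end{proof}

The sampling errors add from round to round and are never multiplied. The reason
is Lemma~\ref{lem:key}(i), which is exact even though $A$ is built from noisy
estimates.

\subsection{Predicting the optimal basis}

We use the isoperimetric inequality for log-concave
measures~\cite{kls1995,bobkov1999}. It states that there is a universal
$C_0\ge1$ with the following property. If $p$ is log-concave and
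$\E\|r\|^2\le R^2$, then every finite union $G$ of polyhedra satisfies
\begin{equation}\label{eq:iso}
\min\{\Pr(G),1-\Pr(G)\}\le C_0R\int_{\partial G}p\,d\sigma ,
\end{equation}
where $\sigma$ is surface measure.

\begin{lemma}\label{lem:ellipsoid}
Suppose $p$ is also log-concave, and let $\bar x=\E x^{\pi(r)}$. Then
$\E\|x^{\pi(r)}-\bar x\|_{A^{-1}}\le C_0K\,D(A)$.
\end{lemma}

\begin{proof}
Let $h$ be constant on each cone, and write $[h]$ for its jump across a facet.
Apply \eqref{eq:iso} to the level sets of $h$ and integrate over the level. This
bounds the mean deviation from a median, and the mean deviation from $\E h$ is at
most twice as large. Each facet is counted twice in $\nu$, so
\[
\E|h-\E h|\le C_0R\int|[h]|\,\|c\|\,d\nu .
\]
Sum this over the coordinates of $A^{-1/2}x^{\pi(r)}$. By Lemma~\ref{lem:lp}(ii),
the jump of this vector has $\ell_1$ norm at most $\chi\sqrt m\,\|c\|_{A^{-1}}$.
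The sum is therefore at most $2C_0R\chi^2\sqrt m\,D(A)\le C_0K\,D(A)$.
\end{proof}

Thus the vertices that usually occur lie in a thin ellipsoid of known shape. We
learn a centre for it and then optimize over it.

\begin{theorem}\label{thm:predict}
Let $X$ satisfy \eqref{eq:chi}, and let $p$ be log-concave and $R$-regular. For
$\eps,\delta\in(0,1)$, there is an algorithm whose running time and number of
demonstrations are
\[
\poly(m,\chi,R,1/\eps,1/\delta).
\]
It returns a polynomial-time predictor $\widehat\pi$ such that, with probability
at least $1-\delta$,
\[
\Pr_{r\sim p}\{\widehat\pi(r)\ne\pi(r)\}\le\eps .
\]
In particular, the optimal policies of any discounted MDP can be learned in time
$\poly(m,H,R,1/\eps,1/\delta)$.
\end{theorem}

\begin{proof}
Put $\beta=\eps^2/(8K)$ and $\alpha=\beta\eps\delta/12$. Apply
Proposition~\ref{prop:rescale} with $\eta=\alpha/(C_0K)$ and failure probability
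$\delta/2$, and condition on its success. Define
\[
Y_\pi=\{x:x_j\ge1\ (j\in\pi),\ x_j=0\ (j\notin\pi)\},\qquad
\ell(y,\pi)=\min_{x\in Y_\pi}\|x-y\|_{A^{-1}} .
\]
The loss $\ell$ is convex and $1$-Lipschitz in $y$, and the learner can compute
it. Since $x^\pi\in Y_\pi$, Lemma~\ref{lem:ellipsoid} gives
$\E\ell(\bar x,\pi(r))\le\alpha$. Also $\|\bar x\|\le\chi$.

After $N$ fresh demonstrations, averaged stochastic gradient descent on the ball
of radius $\chi$ has expected excess loss at most
$\chi/\sqrt N$~\cite[Chapter~14]{ssbd2014}. Take $N\ge\chi^2/\alpha^2$. By
Markov's inequality, with probability at least $1-\delta/2$ its output $y$
satisfies
\begin{equation}\label{eq:y}
\E\ell(y,\pi(r))\le4\alpha/\delta=\beta\eps/3 .
\end{equation}

Given a new reward $r$, the predictor finds a solution $\widehat x$ of the convex
problem
\begin{equation}\label{eq:predictor}
\max\{\ip rx:x\ge0,\ \|x-y\|_{A^{-1}}\le\beta\}
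\end{equation}
and returns $\widehat\pi(r)=\{j:\widehat x_j>1/2\}$. If the problem is
infeasible, it answers arbitrarily.

Write $\pi=\pi(r)$. By \eqref{eq:y}, \eqref{eq:margin} and Markov's inequality,
with probability at least $1-\eps$,
\[
\ell(y,\pi)\le\beta,\qquad\|r\|\le3R/\eps,\qquad
g_j^\pi(r)\ge\eps/(3m)\quad(j\notin\pi).
\]
On this event some $x'\in Y_\pi$ is feasible for \eqref{eq:predictor}. Let
$z=\widehat x-x'$. Then $\|z\|_{A^{-1}}\le2\beta$ and $\ip rz\ge0$, and
$z_j=\widehat x_j\ge0$ for $j\notin\pi$. By \eqref{eq:wA},
\[
\sum_{j\notin\pi}g_j^\pi(r)z_j=\ip{w^\pi(r)}z-\ip rz
\le10\beta\chi\sqrt m\,\|r\| .
\]
It follows that
\[
\sum_{j\notin\pi}z_j\le90\beta\chi m^{3/2}R/\eps^2\le\tfrac18 .
\]
Now let $i\in\pi$. The vector $w^\pi(e_i)$ agrees with $e_i$ on $\pi$, and its
other entries are at most $2\chi$ in absolute value. Hence
\[
|z_i|\le|\ip{w^\pi(e_i)}z|+2\chi\sum_{j\notin\pi}z_j
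\le190\beta\chi^2m^{3/2}R/\eps^2\le\tfrac14 .
\]
So $\widehat x$ is at least $3/4$ on $\pi$ and at most $1/8$ elsewhere, and
$\widehat\pi(r)=\pi$.
\end{proof}

\subsection{Recovering a transition kernel}

We now consider an MDP with known discount and ask for a model that is valid for
every reward. The kernel itself cannot be the target.
Batra~\cite{batra2026} proves that two kernels have the same optimal actions for
all state--action rewards exactly when their matrices \eqref{eq:mdp} differ by an
invertible right factor. He also proves that this is equivalent to equality of
all advantage functions. We therefore ask for accurate advantages.

Suppose that $p$ is $R$-regular and that the coordinates of $r$ are independent
with a common density $q$. Choose $\rho$ with $\Pr\{\|r\|_\infty\le\rho\}\ge1/2$,
and put
\[
\omega=\min_{|t|\le2H\rho}q(t).
\]

\begin{theorem}\label{thm:kernel}
In time $\poly(m,H,R,1/\omega,1/\eps,1/\delta)$, one can compute a transition
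kernel $\widehat P$ such that, with probability at least $1-\delta$, its gaps
$\widehat g$ satisfy
\[
\|\widehat g^\pi(r)-g^\pi(r)\|_\infty\le\eps\|r\|_\infty
\]
for every deterministic policy $\pi$ and every reward $r\in\R^m$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:rescale} with $\eta=\eps\omega/K$. Suppose that
$r\in C_\pi$, $\|r\|_\infty\le\rho$ and $j\notin\pi$. Replacing $r_j$ by
$w_j^\pi(r)$ moves $r$ onto the $j$th facet of $C_\pi$. Values are at most
$H\rho$ in absolute value, so $|w_j^\pi(r)|\le2H\rho$. By independence, this
facet has $\nu$-measure at least $\omega\Pr\{r\in C_\pi,\|r\|_\infty\le\rho\}$.
Therefore
\[
\eta\ge D(A)\ge\omega\sum_\pi\Pr\{r\in C_\pi,\ \|r\|_\infty\le\rho\}
\sum_{j\notin\pi}\|c^{\pi,j}\|_{A^{-1}} .
\]
For some policy $\pi_0$, the inner sum is thus at most $2\eta/\omega$. Every
$u\in U$ equals $\sum_{j\notin\pi_0}u_jc^{\pi_0,j}$, because the difference lies
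in $U$ and is supported on $\pi_0$. Hence
\begin{equation}\label{eq:allU}
\|u\|_{A^{-1}}\le(2\eta/\omega)\|u\|_\infty\qquad(u\in U).
\end{equation}

For a kernel $\widehat P$, let $\widehat B$ be its matrix \eqref{eq:mdp}. The
function $\tr(\widehat B^{\T}A\widehat B)$ is a convex quadratic in $\widehat P$.
By admissibility, its value at the true kernel is at most $2\|B\|_F^2\le4m$. We
can therefore find a kernel at which it is at most $5m$.

Fix $\pi$, $r$ and $j\notin\pi$. Let $\widehat v$ be the value of $\pi$ under
$\widehat P$, so that $\|\widehat v\|\le\chi\|r\|_\infty$. The vector
$\widehat g^\pi(r)=\widehat B\widehat v-r$ vanishes on $\pi$. Its inner product
with the true vector $c=c^{\pi,j}$ gives
\[
\widehat g_j^\pi(r)=\ip c{\widehat B\widehat v}+g_j^\pi(r).
\]
Finally, \eqref{eq:allU} gives
\[
|\ip c{\widehat B\widehat v}|
\le\|c\|_{A^{-1}}\|A^{1/2}\widehat B\|_F\|\widehat v\|
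\le\frac{4\sqrt{5m}\,\chi^2\eta}{\omega}\|r\|_\infty
\le\eps\|r\|_\infty .\qedhere
\]
\end{proof}

\begin{corollary}
If $q(t)$ is proportional to $(1+t^2)^{-3}$, the running time in
Theorem~\ref{thm:kernel} is $\poly(m,H,1/\eps,1/\delta)$. If $q$ is standard
Gaussian, it is $m^{O(H^2)}\poly(1/\eps,1/\delta)$.
\end{corollary}

\begin{proof}
The first density is below $1$, has fourth moment $1$, and satisfies
$|q'/q|\le3$. Both products are regular with $R=3\sqrt m$. In the first case take
$\rho=(2m)^{1/4}$, which gives $1/\omega\le2(1+4H^2\rho^2)^3$. In the second take
$\rho=\sqrt{2\log(4m)}$, which gives $1/\omega\le3(4m)^{4H^2}$.
\end{proof}

\begin{example}\label{ex:rare}
For standard Gaussian rewards, recovery can take exponentially many
demonstrations even though prediction is polynomial. Let $\gamma\ge1/2$, and take
two closed classes of $N$ states, with uniform transitions inside each class.
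States in the first class have two actions, and states in the second have one. At
one further state, action $a$ enters the first class uniformly. Action $b$ moves
to a state $z$ of the second class. Compare two different choices of $z$.

The maximum of two independent standard Gaussians has mean greater than $1/2$.
The optimal action value of $a$ minus that of $b$ therefore has mean at least
$H/4$. It is $O(1+H/\sqrt N)$-Lipschitz in $r$. By Gaussian concentration, $b$ is
optimal with probability $\exp(-\Omega(\min\{H^2,N\}))$ under either kernel.
Outside these events the two kernels give the same demonstration. Yet for the
reward that pays $1$ at one choice of $z$, their gaps at $b$ differ by $\gamma$.
\end{example}

\section{Ill-conditioned rewards}

The running time in Theorem~\ref{thm:predict} is polynomial in $R$. We show that
this cannot be improved to a polynomial in $\log R$, whatever form the predictor
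takes.

Assume that there is a pseudorandom family of functions
$\varphi:\{0,1\}^k\to\{0,1\}$ computed by fan-in-two circuits of depth
$O(\log k)$. This means that no polynomial-time algorithm with oracle access can
distinguish a random member from a uniformly random function with nonnegligible
advantage. Such families exist under the decisional Diffie--Hellman
assumption~\cite{naor2004}.

By Barrington's theorem~\cite{barrington1989}, each $\varphi$ has a branching
program of length $L=\poly(k)$ on five tracks. The program starts on track $1$.
Layer $l$ reads a bit $x_{i(l)}$ and applies one of two maps to the track, and the
final track determines $\varphi(x)$. After inserting identity layers, we may
assume that $L$ and $i(\cdot)$ are the same for all members of the family.

\begin{theorem}\label{thm:crypto}
Under this assumption, for every constant $\vartheta<1/2$, no learner attains the
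guarantee of Theorem~\ref{thm:predict} with $\eps=\delta=1/5$ in training and
prediction time $\poly(m,\chi)R^{\vartheta}$. This holds even for deterministic
MDPs with at most two actions per state and a known centred Gaussian distribution
of rewards.
\end{theorem}

\begin{proof}
Use states $(l,u)$ for $1\le l\le L$ and $0\le u\le5$, with actions $0$ and $1$.
On tracks $1,\dots,5$, an action moves to the next layer as the program does on
reading that bit. After the last layer these tracks enter an absorbing accepting
or rejecting state, according to the output. Track $0$ stays on track $0$ and ends
in a third absorbing state. Each absorbing state has one action. A start state
has two actions, leading to $(1,1)$ and $(1,0)$. Set $H=2L+2$, so that
$\gamma^{L+1}\ge1/2$.

Let $z_0,\dots,z_k$ be independent standard Gaussians, and let $\Lambda\ge1$.
Give action $1$ in layer $l$ the reward $\Lambda^2z_{i(l)}$ on all six tracks.
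Give the accepting and rejecting states the rewards $\Lambda z_0$ and
$-\Lambda z_0$, and give all other pairs reward $0$. Then add independent noise
$\xi\sim N(0,I_m)$. The resulting distribution does not depend on $\varphi$, and
it is regular with $R=3\sqrt m\,\Lambda^2$. Put $x_i=1$ if $z_i>0$, and $x_i=0$
otherwise.

Consider the event
\begin{equation}\label{eq:event}
\|\xi\|_\infty\le k,\qquad|z_0|\le k,\qquad
|z_i|>5Hk/\Lambda\quad(0\le i\le k).
\end{equation}
It fails with probability at most $\poly(k)/\Lambda+2(m+1)e^{-k^2/2}$. With only
the $\Lambda^2$ terms present, all states of a layer have the same optimal value.
The two action values in layer $l$ then differ by $\Lambda^2z_{i(l)}$. On
\eqref{eq:event}, the remaining rewards are at most $2\Lambda k$ in absolute
value, so they change this difference by at most
$4H\Lambda k<\Lambda^2|z_{i(l)}|$. The optimal action throughout layer $l$ is
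therefore $x_{i(l)}$.

The two actions at the start state collect the same $\Lambda^2$ terms. Their $z_0$
terms differ by more than $5H^2k/2$, and their noise terms by at most $2Hk$.
Entering the program is thus optimal exactly when $(2\varphi(x)-1)z_0>0$. Hence,
on \eqref{eq:event}, one oracle call to $\varphi$ produces the entire
demonstration.

Suppose the learner exists. Take $\Lambda=k^C$ and run the learner, with its time
limit, on demonstrations labelled by this rule. It runs in polynomial time and
uses at most $\poly(k)\Lambda^{2\vartheta}$ of them. For a large enough constant
$C$, all of them satisfy \eqref{eq:event} with probability $1-o(1)$. On a new
reward, the learner then predicts the label at the start state with probability at
least $3/5-o(1)$.

If the oracle is instead a random function, the new input $x$ has not been queried
before with probability $1-o(1)$. The prediction then succeeds with probability at
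most $1/2+o(1)$. This distinguishes the two oracles, a contradiction.
\end{proof}

\section{Arbitrary rewards}

We finally consider the fitting problem. Its input is a finite list of rational
rewards, each with a deterministic policy. The question is whether a single
transition kernel makes every listed policy optimal for its reward.

The class $\exists\R$ consists of the problems that reduce in polynomial time to
deciding whether a system of polynomial equations and inequalities has a real
solution. The following problem is complete for it~\cite{abrahamsen2022}: decide
whether a list of equations of the forms
\begin{equation}\label{eq:inv}
x_i=1,\qquad x_i+x_l=x_h,\qquad x_ix_l=1
\end{equation}
has a solution $x\in[1/2,2]^k$. We may assume $i\ne l$ in the last form, since
$x_i^2=1$ can be replaced by $x_i=1$.

\begin{theorem}\label{thm:etr}
For every fixed rational $\gamma\in(0,1)$, the fitting problem is
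$\exists\R$-complete, even with two actions at each state.
\end{theorem}

\begin{proof}
For membership, write the Bellman equations and inequalities with the kernel and
the values as variables.

For hardness, use the $n=2k+2$ states $0,1,\dots,k,1',\dots,k',\star$, each with
actions $a$ and $b$. For any kernel, put
\[
M=(I-\gamma P_b)(I-\gamma P_a)^{-1},
\]
where $P_a$ and $P_b$ are the transition matrices of the two actions. Then
$W=\{(z,Mz):z\in\R^n\}$, with the coordinates of action $a$ listed first.

Fix a policy $\pi$, a pair $j\notin\pi$, a vector $y$ indexed by $\pi$, and a
number $\beta$. Let $w\in W$ extend $y$. Consider the reward equal to $y$ on
$\pi$, to $\beta$ at $j$, and to $-3$ elsewhere. By Lemma~\ref{lem:lp}(iv),
listing $\pi$ with this reward forces $w_j\ge\beta$. Replacing $(y,\beta)$ by
$(-y,-\beta)$ forces $w_j\le\beta$. Conversely, if $\|w\|_\infty\le3$, each
inequality makes $\pi$ optimal for the corresponding reward.

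When $\pi$ always chooses $a$, this device imposes any linear equation or
inequality on a single row of $M$. We scale each one so that $\|y\|_\infty\le1$.
Put $\kappa=\gamma/(8kn)$ and write $x_i=M_{0i}/\kappa$. For $1\le i,l\le k$,
impose
\[
M_{00}=M_{ii}=1,\qquad M_{i0}=\kappa,\qquad M_{il}=0\ \ (l\ne i),\qquad
M_{0i'}=M_{0i},\qquad \tfrac12\le x_i\le2,
\]
together with the linear equations in \eqref{eq:inv}.

Next let $\pi$ choose $b$ only at state $0$. Prescribe $(Mz)_0=0$, and $z=e_{l'}$
away from state $0$. Then $z_0=-\kappa x_l$. Imposing $(Mz)_i=0$ gives
\[
M_{il'}=\kappa^2x_l\qquad(1\le i,l\le k).
\]
For each equation $x_ix_l=1$, let $\pi$ choose $b$ only at state $i$. Prescribe
$(Mz)_i=0$, and $z=e_{l'}-e_l$ away from state $i$. Then $z_i=-\kappa^2x_l$ and
$(Mz)_0=-\kappa^3x_ix_l$. Impose $(Mz)_0=-\kappa^3$. The list has polynomial size,
and every kernel that fits it yields a solution of \eqref{eq:inv}.

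Conversely, let $x$ be a solution. Define a matrix $E$ by
\[
E_{0i}=E_{0i'}=\kappa x_i,\qquad E_{i0}=\kappa,\qquad E_{il'}=\kappa^2x_l .
\]
Choose column $\star$ so that $E\one=0$, and set all other entries to zero. Each
entry is at most $4k\kappa=\gamma/(2n)$ in absolute value. Hence
\[
P_a=\tfrac1n\one\one^{\T},\qquad P_b=P_a-E/\gamma
\]
are stochastic matrices. Since $EP_a=0$, they give $M=I+E$, which satisfies all
the imposed conditions. Every vector $z$ used above has $\|z\|_\infty\le1$ and
$\|Mz\|_\infty\le2$. This kernel therefore fits the list.
\end{proof}

\section{Limitations and open problems}

\subsection*{Complete and exact demonstrations}
Each demonstration gives an optimal action at every state. The positivity in
\eqref{eq:trace} uses the whole basis. We do not know whether one action per
reward, or a noisy demonstrator, permits a polynomial-time algorithm.

\subsection*{Knowledge of the distribution}
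The algorithm evaluates $\psi$. This can be estimated for Gaussians, but we have
no result for an unknown log-concave density.

\subsection*{Prediction by a kernel}
The predictor in Theorem~\ref{thm:predict} is a convex program and need not come
from an MDP. Example~\ref{ex:rare} rules out efficient recovery for all rewards
from Gaussian data at long horizons. It leaves open whether one can efficiently
find a kernel that is accurate for most Gaussian rewards.

\subsection*{The degree of the polynomial}
Our exponents are large and have not been optimized. Without a limit on
computation, about $mn/\eps$ demonstrations suffice for an MDP. Whether an
efficient learner can approach this number is open.

\section{Conclusion}

The difficulty of learning constraints from optimal choices depends on how the
objectives are generated. Well-conditioned random objectives allow
polynomial-time prediction, for MDPs and for a much larger class of linear
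programs. Widely spread rewards also allow the dynamics to be recovered as far as
advantages determine them.

For ill-conditioned objectives, the demonstrations still contain enough
information to predict future choices, but extracting it can be
cryptographically hard. For arbitrary objectives, even testing whether the
demonstrations have an explanation is as hard as solving polynomial systems over
the reals.

\appendix
\section{Supplementary results}\label{app:supp}

\subsection{Prediction without a limit on computation}

\begin{proposition}
Let the rewards of an MDP have any density. After
$O\bigl((mn\log m\,\log(2/\eps)+\log(2/\delta))/\eps\bigr)$ demonstrations, with
probability at least $1-\delta$, every kernel that fits them predicts $\pi(r)$
with error at most $\eps$.
\end{proposition}

\begin{proof}
Associate with each kernel the set of pairs $(r,\pi)$ for which $\pi$ is optimal.
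Since $\det B_\pi>0$, this set is defined by the inequalities
$\det(B_\pi)g_j^\pi(r)\ge0$. There are $m$ of them. They have degree $O(n)$ in
$r$, the indicator vector of $\pi$, and the $mn$ entries of the kernel. A class
with $k$ real parameters, defined by $s$ polynomial inequalities of degree $d$,
has VC dimension $O(k\log(ds))$~\cite{goldberg1995}. Here this is $O(mn\log m)$.
The realizable VC bound~\cite{ssbd2014} shows that every fitting kernel makes
$\pi(r)$ optimal with probability at least $1-\eps$. Its optimal policy is almost
surely unique.
\end{proof}

\subsection{Numerical accuracy and unknown Gaussians}

Every step needs only inverse-polynomial accuracy. By Markov's inequality, all
sampled values of $\|r\|$ and $\|\psi(r)\|$ are polynomially bounded, except with
probability $O(\delta)$. Equations \eqref{eq:foc} and \eqref{eq:fZ} then bound
$f_j$ and $1/f_j$ by polynomials. Writing $O$ for the complement of $\pi$, the
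nonzero rows of $J_A$ are
\[
-\bigl(A_{OO}+\operatorname{diag}(f_j^{-2})_{j\in O}\bigr)^{-1}A_{O,\cdot}\,,
\]
and the inverted matrix is at least $I$. Thus $f_A$ and $J_A$ can be approximated
by convex optimization in polynomial time. Quadrupling the batch size leaves
$\zeta/2$ of the error budget for rounding. The remaining optimization problems
are convex with polynomially bounded data. The margins around the threshold $1/2$
allow \eqref{eq:predictor} to be solved approximately.

If $\psi$ is replaced by an independent estimate $\widehat\psi$, then $S(A)$
changes in Frobenius norm by at most
\[
\bigl(\E\|\widehat\psi-\psi\|^2\bigr)^{1/2}\bigl(4\E Z(r)\bigr)^{1/2}.
\]
For a Gaussian with $\Sigma\succeq I$, the empirical mean and covariance of
polynomially many rewards make this smaller than any prescribed inverse
polynomial. Theorem~\ref{thm:predict} therefore holds when $\mu$ and $\Sigma$ are
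unknown.

\end{document}
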